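# An elementary proof of the growth rate of the expected number of groups under geometric and negative binomial weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The number $K_n$ of distinct values in a sample of size $n$ describes how many components a nonparametric mixture uses. We consider the geometric process and its negative binomial extensions with integer parameter $s\ge2$, when the success probability is $e^{-X}$ with $X\sim\mathrm{gamma}(a,1)$ and $a>0$. A short, self-contained proof is given that
$$E(K_n)=\frac{(\log n)^{a+1}}{\Gamma(a+2)}+O\big(\log n+(\log n)^a\log\log n\big).$$
This contains the three growth results of De Blasi, Martínez, Mena and Prünster, with one constant corrected. The proof uses no Poissonization, Tauberian theorem, regular variation or Lambert function. The same estimates, together with dominated convergence, give the expansion up to $o((\log n)^a)$ for all these $s$ and $a$.

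## 1 Introduction

A Bayesian nonparametric mixture is built on a discrete random probability measure $\tilde p=\sum_{j\ge1}w_j\delta_{x_j}$, whose atoms are drawn from a non-atomic distribution. The weights determine the law of the number $K_n$ of distinct values in an $n$-sample from $\tilde p$, and hence the number of groups expected a priori. Fuentes-García et al. [2010] proposed decreasing weights governed by a single random parameter. The negative binomial version of their construction, studied by De Blasi et al. [2020], is
$$w_j=\sum_{r\ge j}\frac1r\binom{r+s-2}{r-1}p^s(1-p)^{r-1},\qquad j=1,2,\dots,\tag{1}$$
where $p\in(0,1)$ is random. The choice $s=2$ gives the geometric process, $w_j=p(1-p)^{j-1}$.

The main theoretical result of De Blasi et al. [2020, Section 3] has three parts:

1. For $s=2$ and $p$ uniform, $E(K_n)\sim\frac12(\log n)^2$.
2. For $s=2$ and $p=e^{-X}$, with $X\sim\mathrm{gamma}(a,1)$ and $a>0$, $E(K_n)\sim(\log n)^{a+1}/\Gamma(a+2)$.
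3. For $s=3$ and $p$ uniform, $E(K_n)=\frac12(\log n)^2+O(\log n\log\log n)$.

In the second part, the constant is printed there as $1/(a(a+1))$. This omits the factor $1/\Gamma(a)$ of the gamma density and is correct only for $a=1,2$. The constant given above agrees with De Blasi et al. [2022, Remark 2].

The 2020 paper obtains the first part from a theorem of Karlin [1967] and the regular variation of fractional integrals, and reports the other two without proof. The closest earlier work is De Blasi et al. [2022], which proves all three, with further terms when $a$ is an integer. There, $E(K_n)$ is linked to the number of weights above a threshold by Poissonization and a Tauberian theorem, whose remainder is controlled by de Haan's theory. This number is then evaluated through fractional integrals or Karamata's theorem for $s=2$, and through the Lambert $W$ function for $s=3$. Both papers expect similar results for larger $s$.

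In this paper, a single elementary argument proves the three parts and covers every integer $s\ge2$. We keep Karlin's counting function and the logarithmic change of variable used in both papers. Two observations replace the remaining tools. First, $E(K_n)$ is exactly the mean of the counting function at a random level, the maximum of $n$ exponential variables, whose distance from $\log n$ has bounded moments. Second, the weights need not be inverted, since comparing two consecutive weights with the threshold gives a bound uniform in $p$.

The identity behind the first observation is a probabilistic reading of the usual integration by parts in occupancy theory; see Gnedin et al. [2007, equation (9) and the proof of Proposition 17]. Related ideas appear in Decrouez et al. [2018], who derive finite-sample bounds from the counting function, and in Bontemps et al. [2014], who follow Ben-Hamou in comparing $K_n$ with the maximum of a geometric sample.

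Section 2 gives the form of the weights. Section 3 contains the main theorem and its proof, and states a finer expansion, which is proved in the Appendix. Section 4 closes with some remarks.

## 2 Negative binomial weights

Fix an integer $s\ge2$, and put $d=s-2$, $q=1-p$ and $\lambda=-\log q$. Since $p\le\lambda\le p/q$,
$$0\le\frac1p-\frac1\lambda\le1.\tag{2}$$

The weights (1) are decreasing, and they can be written as
$$w_j=pq^{j-1}Q_j,\qquad Q_j=\frac1{d+1}\sum_{k=0}^d\binom{j+k-1}{k}p^k.\tag{3}$$
Indeed, the $r$th term of (1) equals $\frac{p}{(d+1)q}P(Y=r)$, where $Y$ is the number of failures before the $(d+1)$th success in Bernoulli($p$) trials. The event $Y\ge j$ occurs exactly when the $j$th failure is preceded by $k\le d$ successes, and each such $k$ has probability $\binom{j+k-1}{k}p^kq^j$.

In particular, $Q_j=1$ for $s=2$ and $Q_j=(1+jp)/2$ for $s=3$. The polynomial form of $Q_j$ was noted by De Blasi et al. [2022, Section 4]. Since $\binom{j+k-1}{k}\le j^k$,
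$$\frac1{d+1}\le Q_j\le\max(1,jp)^d.\tag{4}$$
Taking $j=1$ shows that no weight exceeds $p$.

## 3 Growth of $E(K_n)$

Throughout, $L=\log n$ with $n\to\infty$, and $x_+=\max(x,0)$. The letters $C$ and $c$ denote positive constants that may change from line to line and depend only on fixed parameters such as $a$ and $s$. Given $p$, the $j$th atom is observed with probability $1-(1-w_j)^n$, so
$$E(K_n\mid p)=\sum_{j\ge1}\{1-(1-w_j)^n\}.\tag{5}$$

### 3.1 Geometric case with uniform prior

We begin with a direct calculation for the simplest case, which is not needed later. For $s=2$, (5) is the sum over $x=0,1,\dots$ of the decreasing function $1-(1-pq^x)^n$. It therefore exceeds the integral over $(0,\infty)$ by an amount in $[0,1]$. With $z=1-pq^x$, the integral is
$$\frac1\lambda\int_q^1\frac{1-z^n}{1-z}\,dz=\sum_{k=1}^n\frac{1-q^k}{k\lambda}=\sum_{k=1}^n\frac1k\int_0^kq^u\,du.$$
For uniform $p$ we have $E(q^u)=1/(1+u)$. Hence, for every $n\ge1$,
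$$0\le E(K_n)-\sum_{k=1}^n\frac{\log(k+1)}k\le1.$$
It follows that $E(K_n)=\frac12L^2+O(1)$, which sharpens the remainder $o(L)$ of De Blasi et al. [2022, Proposition 1].

### 3.2 General case

**Theorem 1.** *Let the weights be given by (1), with $s\ge2$ an integer and $p=e^{-X}$, where $X\sim\mathrm{gamma}(a,1)$ and $a>0$. Then*
$$E(K_n)=\frac{L^{a+1}}{\Gamma(a+2)}+O(L+L^a\log L).$$

The remainder is $o(L^{a+1})$ for every $a>0$, and $a=1$ is the uniform prior. Thus the theorem contains all three statements listed in the Introduction.

*Proof.* For $t\ge0$, let
$$N=N(t)=\#\{j:w_j>e^{-t}\},\qquad m(t)=E\,N(t).$$

**A random level.** Let $M_n$ be the maximum of $n$ independent standard exponential variables, independent of $p$. Then $P(e^{-M_n}<w)=1-(1-w)^n$ for $w\in(0,1)$. By (5) and Tonelli's theorem,
$$E(K_n)=E\,m(M_n).\tag{6}$$

For $z\ge0$, we have $P(M_n>L+z)\le e^{-z}$ and $P(M_n<L-z)\le\exp(-e^z)$. So each absolute moment of $M_n-L$ is bounded in $n$. For fixed $b>0$, apply the inequality $|x^b-1|\le C(|x-1|+|x-1|^{b+1})$, valid for $x\ge0$, to $x=M_n/L$. This gives
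$$E(M_n^b)=L^b+O(L^{b-1}).\tag{7}$$

**Counting the weights.** If $X\ge t$, then $N=0$, since no weight exceeds $p$. Suppose that $X<t$, and put $y=t-X$. By (3) and the monotonicity of the weights, for $j\ge1$,
$$j\le N\iff\lambda(j-1)<y+\log Q_j.\tag{8}$$
Taking $j=N+1$ and using (4) gives $\lambda N\ge y-\log(d+1)$.

If $N\ge1$, take $j=N$ and write $u=\lambda(N-1)$. Since $Np\le1+u$, (4) gives
$$u<y+d\log(1+u).$$
As $d\log(1+u)\le u/2+C$ and $y\le t$, we have $u\le2t+C$. Substituting this into the logarithm, we obtain
$$y-\log(d+1)\le\lambda N\le y+\lambda+d\log(1+t)+C,\tag{9}$$
where the upper bound is trivial if $N=0$. Dividing by $\lambda$ and using (2), we find, for all $t\ge0$ and all $p$,
$$\Big|N(t)-\frac{(t-X)_+}{p}\Big|\le1+t+C\log(2+t)\,\frac{\mathbf 1(X<t)}p.\tag{10}$$

**Averaging.** The factor $1/p=e^X$ cancels the exponential in the gamma density. Therefore
$$E\,\frac{(t-X)_+}p=\int_0^t(t-x)\frac{x^{a-1}}{\Gamma(a)}\,dx=\frac{t^{a+1}}{\Gamma(a+2)},\qquad E\,\frac{\mathbf 1(X<t)}p=\frac{t^a}{\Gamma(a+1)},$$
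and (10) yields
$$\Big|m(t)-\frac{t^{a+1}}{\Gamma(a+2)}\Big|\le1+t+Ct^a\log(2+t),\qquad t\ge0.$$
Set $t=M_n$, use $\log(2+M_n)\le\log(2+L)+M_n/L$, and take expectations. By (7), the right-hand side has mean $O(L+L^a\log L)$, and $E(M_n^{a+1})=L^{a+1}+O(L^a)$. The result follows from (6). $\square$

### 3.3 Effect of the parameter $s$

Keeping the term $\log Q_j$ in (8), instead of bounding it, identifies the remainder in Theorem 1. Let $\gamma$ be Euler's constant, and define
$$c_a=E\Big(\frac1p-\frac1\lambda\Big),\qquad H_a=-a\int_0^1v^{a-1}\log(1-v)\,dv.$$

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$E(K_n)=\frac{L^{a+1}}{\Gamma(a+2)}-c_aL+\frac{L^a}{\Gamma(a+1)}\Big\{(s-2)(\log L-H_a)+\gamma-\log\Gamma(s)+o(1)\Big\}.$$

The proof is in the Appendix. For the uniform prior, $H_1=1$, and $c_1=\int_0^1\{1/p+1/\log(1-p)\}\,dp$ is a classical integral for $\gamma$. So, for every integer $s\ge2$,
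$$E(K_n)=\tfrac12L^2+(s-2)L\log L-\{s-2+\log\Gamma(s)\}L+o(L).$$
The cases $s=2$ and $s=3$ are the expansions of $E(K_n)$ in Propositions 1 and 2 of De Blasi et al. [2022]. The expansion in their Theorem 2 is the case $s=2$ with integer $a\ge2$.

## 4 Concluding remarks

The proof explains the growth rate. Given $p$, about $(\log n-X)_+/p$ weights are large enough to be observed, and the prior mean of this quantity is exactly $(\log n)^{a+1}/\Gamma(a+2)$. The factor $Q_j$ shifts the numerator by only $O(\log\log n)$, so $s$ does not affect the leading term. For these priors and all integers $s>3$, this confirms the behavior anticipated by De Blasi et al. [2020, 2022].

Non-integer $s$ and the Poisson weights of De Blasi et al. [2020] are not treated here. Identity (6) holds for any random weights, so only the estimate of $m(t)$ would have to be supplied for those models.

## A Proof of Theorem 2

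### A.1 Expansion of the counting function

Let $t\ge2$. On $\{X<t\}$ put $D=\lambda N-y$, so that
$$N=\frac{y+D}p-(y+D)\Big(\frac1p-\frac1\lambda\Big).$$
Since $q=1-e^{-X}\ge X/(1+X)$, we have $E(\lambda)\le E\log(1+1/X)<\infty$. Then (9) gives $E\{|D|\mathbf 1(X<t)\}=O(\log t)$. Also, $|(t-X)_+-t|\le X$. Taking expectations, using (2) and substituting $X=tv$, we get
$$m(t)=\frac{t^{a+1}}{\Gamma(a+2)}-c_at+\frac{t^a}{\Gamma(a)}\int_0^1D\,v^{a-1}\,dv+O(\log t).\tag{11}$$
In the integral, $D$ is evaluated at $p=e^{-tv}$, so that $y=t(1-v)$.

**Pointwise limit.** Fix $v\in(0,1)$ and let $t\to\infty$. Then $p\to0$ and $\lambda/p\to1$, so (9) gives $pN/t\to1-v$. In particular, $N\to\infty$. By (3), both $Q_N/t^d$ and $Q_{N+1}/t^d$ tend to $(1-v)^d/\Gamma(s)$. By (8), $\log Q_{N+1}\le D\le\lambda+\log Q_N$. Hence
$$D-d\log t\longrightarrow d\log(1-v)-\log\Gamma(s).$$

**Domination.** For all $t\ge2$ and $v\in(0,1)$, we have $q\ge v/2$. Thus $\lambda\le\log(2/v)$, and (9) gives
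$$D-d\log t\le\log(1/v)+C.$$
In the other direction, the terms $k=0$ and $k=d$ of (3) show that $Q_j\ge c(1+jp)^d$. From $p\ge q\lambda$ and the lower bound in (9),
$$1+pN\ge q(1+\lambda N)\ge c\,qy\ge c\,tv(1-v).$$
Therefore
$$D-d\log t\ge\log Q_{N+1}-d\log t\ge d\log\{v(1-v)\}-C.$$

Both bounds are integrable against $v^{a-1}dv$. Dominated convergence in (11) now gives
$$m(t)=\frac{t^{a+1}}{\Gamma(a+2)}-c_at+\frac{t^a}{\Gamma(a+1)}\{d(\log t-H_a)-\log\Gamma(s)\}+R(t),\tag{12}$$
where $R(t)=o(t^a)$ as $t\to\infty$.

### A.2 Evaluation at the random level

Define $R(t)$ by (12) for all $t>0$. It is bounded on bounded intervals, so for each $\varepsilon>0$ we have $|R(t)|\le\varepsilon t^a+C_\varepsilon$. By (7), $E\,R(M_n)=o(L^a)$. Next,
$$E(M_n)=\int_0^1\frac{1-z^n}{1-z}\,dz=\sum_{k=1}^n\frac1k=L+\gamma+o(1).$$
For $x>0$,
$$|x^{a+1}-1-(a+1)(x-1)|\le C(|x-1|^2+|x-1|^{a+2}),$$
$$|x^a\log x|\le C(|x-1|+|x-1|^{a+1}).$$
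Take $x=M_n/L$. The bounded moments of $M_n-L$, together with (7), give
$$E(M_n^{a+1})=L^{a+1}+(a+1)\gamma L^a+o(L^a),\qquad E(M_n^a\log M_n)=L^a\log L+o(L^a).$$
Substituting $t=M_n$ in (12) and applying (6) and (7) completes the proof. $\square$
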